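# Tropical permanents and rank bounds for the optimal control of $N$ identical bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function of a system of $N$ identical particles in $\mathbb R^d$ is symmetric, so any additively separable lower bound can be replaced by its maximum over all relabelings of the particles. This maximum is a tropical permanent, and it is evaluated by solving one assignment problem. We ask how many tropical permanents are needed to approximate the value function with error $\varepsilon$ per particle, uniformly over initial positions in a compact set with nonempty interior. We work in discrete time on a fixed horizon, with quadratic kinetic energy, a pair potential in mean-field scaling, and $C^{1,1}$ data satisfying standard boundedness conditions. We show that $\exp(C\varepsilon^{-d/2})$ permanents of concave quadratics suffice, for every $N$ and every time step. Suppose moreover that the pair potential is $C^2$ and positive definite, with invertible Hessian at the origin, as is the softened Coulomb repulsion. Then $\exp(c\varepsilon^{-d/2})$ terms are necessary for small $\varepsilon$ and $N\ge\varepsilon^{-d/2}$. This remains true for arbitrary M-concave basis functions, a class that contains all valuated matroids. Under the same assumptions, we determine the logarithm of the rank up to constant factors for all small $\varepsilon\ge N^{-1-1/d}$. The lower bound rests on Razborov's theorem on submodular complexity measures.

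## I. INTRODUCTION

### A. Motivation and Context

This paper concerns the number of basis functions that a max-plus method needs to represent the value function of many identical particles. Max-plus methods [1], [2] approximate a value function from below by a finite supremum of simple functions, typically concave quadratics with a common Hessian. Gaubert, McEneaney and Qu [3] determined the limits of this dictionary. For a $C^2$ function of $D$ variables, and a curvature exceeding its semiconvexity constant, the number of terms is of order $\varepsilon^{-D/2}$ as the error $\varepsilon$ tends to zero. For $N$ particles in $\mathbb R^d$, one has $D=Nd$.

Akian, Gaubert, Liu and Qi [4] recently proposed to exploit the product structure of $N$-body systems through *tropical tensors of low rank*, that is, suprema of few functions of the form
$$g_1(x_1)+\dots+g_N(x_N).$$
Their algorithm generates such lower bounds along successive trajectories. They test it on up to $100$ particles with a softened Coulomb repulsion.

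The particles in these tests are identical, but the representation does not use this fact. By symmetry, each separable lower bound comes with $N!$ relabeled copies, which are also lower bounds. Their supremum is the *tropical permanent*
$$P(x)=\max_{\sigma\in\mathfrak S_N}\ \sum_{i=1}^N g_i(x_{\sigma(i)}). \tag{1}$$
It requires no more storage than one separable function, and its evaluation is an $N\times N$ assignment problem. The passage to (1) is the tropical counterpart of the passage from Hartree products to Slater determinants in quantum mechanics. It is thus natural to ask for the rank of the value function in this symmetrized dictionary.

The analogy suggests a second question. Slater determinants are characterized by the Plücker relations. The tropical Plücker relations define the *valuated matroids* of Dress and Wenzel [5], whose version with multiplicities is the class of *M-concave functions* [6]. These functions can still be maximized by greedy algorithms, but they go strictly beyond assignment problems and their minors [7]. Could this larger class give a substantially smaller rank?

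Several earlier works are related. Bayraktar, Bäuerle and Kara [8] approximate mean-field control problems by discretizing spaces of measures. Terpin, Lanzetti and Dörfler [9] express value functions through optimal transport when the costs are themselves of transport type. Kubo [10] uses tropical polynomials of assignment type as coordinates on multisets. On the side of lower bounds, Dobzinski, Feige, Feldman and Paes Leme [11] show that some submodular functions have no constant-factor approximation by a *single* gross substitutes valuation, a close variant of an M-concave function. We know of no earlier rank estimate for value functions in the dictionary (1) or in the M-concave dictionary. The method of [3] does not apply to them, since it relies on the prescribed shape of the basis functions.

### B. Contribution

We answer both questions for pair interactions in mean-field scaling, on a fixed horizon and a compact set of initial positions. Let $\varepsilon$ be the error per particle, and set
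$$n:=\varepsilon^{-d/2},\qquad \mathcal E(N,\varepsilon):=\min(N,n)\,\log\Big(2+\frac nN\Big). \tag{2}$$

Under regularity and boundedness conditions (Assumption III.1), we show that $\exp(C\mathcal E)$ symmetrized concave quadratics suffice. This number is at most $\exp(C'\varepsilon^{-d/2})$, independently of $N$ and of the time step.

Our main result is a matching lower bound for $C^2$ positive definite pair potentials with invertible Hessian at the origin (Assumption III.2). For $N^{-1-1/d}\le\varepsilon\le\varepsilon_0$, at least $\exp(c\mathcal E)$ basis functions are needed, even if they are arbitrary M-concave functions. In this range, the symmetrized quadratics of [4] are therefore optimal among all M-concave dictionaries, up to the constant in the exponent.

The upper bound combines standard tools. The lower bound requires two new estimates. The first says that an M-concave function that is strongly concave in just $d$ moments of the configuration can be nearly maximal only at configurations that almost coincide, up to relabeling. We deduce it from a theorem of Razborov [12] in circuit complexity. The second is a two-sided quadratic estimate for the value function, which holds uniformly in $N$ and in the time step, with no convexity or short-horizon assumption.

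Section II collects background on M-concave and submodular functions. Section III states the main theorem and proves the upper bound. The lower bound is proved in Section IV, and Section V treats Coulomb-type potentials.

## II. PRELIMINARIES

The results of this section are known. We prove the three propositions in the form in which they will be used.

### A. Tropical permanents and M-concave functions

We write $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$, and $\vee,\wedge$ for the pointwise maximum and minimum. Let $X$ be a set. A configuration $x\in X^N$ has the empirical measure $\mu_x:=\frac1N\sum_i\delta_{x_i}$ and the relabelings $x_\sigma:=(x_{\sigma(1)},\dots,x_{\sigma(N)})$. We denote by $x-a+b$ the configuration obtained by moving one particle from $a$ to $b$.

A symmetric function $P:X^N\to\mathbb R_{\max}$ is *M-concave* if it has the following exchange property. Whenever $P(x)$ and $P(y)$ are finite and $\mu_x(\{a\})>\mu_y(\{a\})$, there is a point $b$ with $\mu_x(\{b\})<\mu_y(\{b\})$ such that
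$$P(x)+P(y)\le P(x-a+b)+P(y-b+a). \tag{3}$$
No regularity is required of $P$. Valuated matroids correspond to the case in which $P=-\infty$ whenever two particles coincide. Property (3) is preserved by restriction to $S^N$ for $S\subset X$, and by addition of $\int\psi\,d\mu_x$ for a real function $\psi$.

**Proposition II.1** (see [6]). *Every tropical permanent (1), with $g_i:X\to\mathbb R_{\max}$, is M-concave.*

*Proof.* Relabel $x$ and $y$ so that the identity attains the maximum in (1) for both. Draw an arc from $x_i$ to $y_i$ for each $i$. The vertex $a$ has more outgoing than incoming arcs. Hence a maximal trail starting at $a$ ends at a vertex $b$ with more incoming than outgoing arcs. Swap $x_i$ and $y_i$ for all arcs of the trail. Up to order, this produces $x-a+b$ and $y-b+a$, and it leaves $\sum_i g_i(x_i)+\sum_i g_i(y_i)$ unchanged. ∎

### B. Submodular functions

Let $S$ be a finite set. A function $Q$ on $\mathbb R^S$ is *submodular* if
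$$Q(\phi\vee\phi')+Q(\phi\wedge\phi')\le Q(\phi)+Q(\phi').$$
For set functions, $\vee$ and $\wedge$ are replaced by union and intersection.

**Proposition II.2** (see [6, Ch. 8]). *If $P:S^N\to\mathbb R_{\max}$ is M-concave and not identically $-\infty$, then*
$$P^*(\phi):=\max_{u\in S^N}\Big\{P(u)+\int\phi\,d\mu_u\Big\}$$
*is submodular on $\mathbb R^S$.*

*Proof.* For an $N$-element subset $B$ of $\tilde S:=S\times\{1,\dots,N\}$, let $\tilde P(B)$ be the value of $P$ at the projection of $B$, counted with multiplicities. Suppose that $\tilde P(B)$ and $\tilde P(B')$ are finite. Then any $(a,i)\in B\setminus B'$ can be exchanged with some element of $B'\setminus B$ without decreasing $\tilde P(B)+\tilde P(B')$. Indeed, either $B'\setminus B$ contains an element above $a$, or (3) applies.

Let $\Psi(\theta):=\max_B\{\tilde P(B)+\sum_{s\in B}\theta_s\}$. We have $P^*(\phi)=\Psi(\theta)$ for $\theta_{(a,i)}=\phi(a)/N$, so it suffices to show that $\Psi$ is submodular. This can be checked on pairs of coordinates. For $s\ne t$ and $\alpha,\beta\ge0$, we need
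$$\Psi(\theta+\alpha 1_s+\beta 1_t)+\Psi(\theta)\le\Psi(\theta+\alpha 1_s)+\Psi(\theta+\beta 1_t).$$
Let $B$ and $B'$ attain the two maxima on the left. If $t\in B\setminus B'$, move $t$ to $B'$ by an exchange, which does not remove $s$ from $B$. In either case, inserting the two resulting sets in the two maxima on the right gives the inequality. ∎

Razborov [12] proved that a submodular complexity measure is $O(p)$ on all Boolean functions of $p$ variables. We use the following form of his theorem, with his argument.

**Proposition II.3** (Razborov). *Let $\lambda:2^S\to\mathbb R$ be submodular, with $\lambda(\emptyset)=0$ and $\lambda(A)=\lambda(A^c)$ for all $A$. If $A$ belongs to the Boolean algebra generated by $H_1,\dots,H_p\subset S$, then*
$$\lambda(A)\le2\sum_{j=1}^p\lambda(H_j).$$

*Proof.* Submodularity applied to $A$ and $A^c$ gives $\lambda\ge0$, so $\lambda$ is subadditive. Let $e_j$ be the mean of $\lambda$ over the algebra $\mathcal A_j$ generated by $H_1,\dots,H_j$. Then $e_0=0$.

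Put $H=H_{j+1}$, and let $B,B'$ be independent and uniform in $\mathcal A_j$. The set $(B\cap H)\cup(B'\cap H^c)$ is uniform in $\mathcal A_{j+1}$, and $B'$ has the same law as $B^c$. Hence
$$e_{j+1}\le\mathbb E\big[\lambda(B\cap H)+\lambda(B^c\cap H^c)\big]=\mathbb E\big[\lambda(B\cap H)+\lambda(B\cup H)\big]\le e_j+\lambda(H).$$
Next, for any sets $B,B'$, submodularity applied to $B$ and $(B')^c$ gives
$$\lambda(B\triangle B')\le\lambda(B\setminus B')+\lambda(B'\setminus B)\le\lambda(B)+\lambda(B').$$
Take $B$ uniform in $\mathcal A_p$ and $B'=A\triangle B$, which is also uniform. We obtain $\lambda(A)\le2e_p$. ∎

### C. Two classical facts

**(F1)** For every cube $B\subset\mathbb R^d$, there is a surjection $\pi:[0,1]\to B$ such that $|\pi(s)-\pi(t)|\le C_B|s-t|^{1/d}$ [13].

**(F2)** For $0<\delta\le1$, the nondecreasing functions $[0,1]\to[0,1]$ can be covered by $\exp(C/\delta)$ balls of radius $\delta$ in $L^2(0,1)$, where $C$ is an absolute constant [14, Thm. 2.7.5].

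## III. SYMMETRIC TROPICAL RANK AND OPTIMAL CONTROL OF IDENTICAL BODIES

### A. Optimal control formulation

Fix $T>0$ and a compact set $X\subset\mathbb R^d$ with nonempty interior. Let $K\ge1$ be the number of time steps, and $h=T/K$. A *path* is a sequence $\gamma=(\gamma_0,\dots,\gamma_K)$ in $\mathbb R^d$, with controls $\dot\gamma_k:=(\gamma_{k+1}-\gamma_k)/h$. Given an individual potential $V$, a terminal cost $\Phi$ and a pair potential $w$, set
$$L(\gamma):=h\sum_{k<K}\Big(\frac12|\dot\gamma_k|^2+V(\gamma_k)\Big)+\Phi(\gamma_K),\qquad G(\gamma,\gamma'):=h\sum_{k<K}w(\gamma_k-\gamma'_k).$$
The action per particle of a family of paths $\xi=(\xi^1,\dots,\xi^N)$ is
$$\mathcal J_N(\xi):=\frac1N\sum_{i}L(\xi^i)+\frac1{2N^2}\sum_{i,j}G(\xi^i,\xi^j).$$
We define
$$\mathcal V_N(x):=\min\{\mathcal J_N(\xi):\ \xi^i_0=x_i\text{ for all }i\},\qquad v_N:=-\mathcal V_N .$$
Up to an additive constant, $Nv_N$ is the discrete value function of [4] for unit masses, unconstrained controls, and the interaction $W(x)=\frac1N\sum_{i<j}w(x_i-x_j)$.

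**Assumption III.1.** *The functions $V$ and $\Phi$ are bounded from below and have Lipschitz gradients. The function $w$ is even and bounded, and its gradient is bounded and Lipschitz.*

For the lower bound, we also need a form of repulsion.

**Assumption III.2.** *The function $w$ is of class $C^2$ and positive definite, and $D^2w(0)$ is invertible.*

In that case, Bochner's theorem gives $w(y)=\int e^{\mathrm i\omega\cdot y}\rho(d\omega)$ for a finite nonnegative measure $\rho$. Moreover, $-D^2w(0)=\int\omega\omega^\top\rho(d\omega)$ is a positive definite matrix.

From now on, $c$ and $C$ denote positive constants that depend only on $d,T,X,V,\Phi,w$. They may change from line to line, whereas numbered constants are fixed. **No constant depends on $N$, $K$ or $\varepsilon$.**

### B. The rank estimates

The *rank* of $v_N$ in a class of basis functions is the least $r$ for which some members $P_1,\dots,P_r$ of the class satisfy
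$$v_N-\varepsilon\le P_1\vee\dots\vee P_r\le v_N\quad\text{on }X^N. \tag{4}$$
We consider three classes:

- $r_{\rm quad}(N,\varepsilon)$ is the rank for permanents (1) whose entries $g_i$ are concave quadratics with a common scalar Hessian;
- $r_{\rm per}(N,\varepsilon)$ is the rank for arbitrary permanents;
- $r_{\rm M}(N,\varepsilon)$ is the rank for arbitrary M-concave functions.

The first class consists of the symmetrized basis functions of [4]. By Proposition II.1, $r_{\rm M}\le r_{\rm per}\le r_{\rm quad}$.

**Theorem III.1.** *Suppose that Assumption III.1 holds, and let $\mathcal E$ be given by (2).*

*(i) For all $N,K\ge1$ and $0<\varepsilon\le1$,*
$$\log r_{\rm quad}(N,\varepsilon)\le C\,\mathcal E(N,\varepsilon).$$

*(ii) Suppose that Assumption III.2 also holds. There is a constant $\varepsilon_0\in(0,1]$ such that, for all $N,K\ge1$ and $N^{-1-1/d}\le\varepsilon\le\varepsilon_0$,*
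$$\log r_{\rm M}(N,\varepsilon)\ge c\,\mathcal E(N,\varepsilon).$$
*This bound persists if the first inequality in (4) is required only at configurations with pairwise distinct positions.*

The last sentence makes the statement meaningful for suprema of valuated matroids. Since $N\ge\varepsilon^{-d/2}$ implies $\varepsilon\ge N^{-1-1/d}$, the three ranks satisfy, under both assumptions,
$$c\,\varepsilon^{-d/2}\le\log r(N,\varepsilon)\le C\,\varepsilon^{-d/2}\qquad\text{for }\varepsilon\le\varepsilon_0,\ N\ge\varepsilon^{-d/2}. \tag{5}$$

### C. Approximation by symmetrized supporting quadratics

In this subsection, only Assumption III.1 is used. We equip $(\mathbb R^d)^N$ with the scalar product $\langle x,y\rangle_N:=\frac1N\sum_i x_i\cdot y_i$ and the associated norm $\|\cdot\|_N$.

**Proposition III.1.** *There is a constant $c_0\ge1$ such that, for every $x\in X^N$, there is $p\in(\mathbb R^d)^N$ with $\max_i|p_i|\le c_0$ and*
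$$q_{x,p}(y):=v_N(x)+\langle p,y-x\rangle_N-\frac{c_0}2\|y-x\|_N^2\le v_N(y)\quad\text{for all }y.$$

*Proof.* Let $\xi$ be optimal for $x$. It exists by coercivity. Replacing $\xi^i$ by the constant path at $x_i$ changes the interaction term by at most $2T\|w\|_\infty/N$. Hence $L(\xi^i)\le C$. This bounds $h\sum_k|\dot\xi_k^i|^2$, and therefore $\max_k|\xi^i_k|\le C$.

Now translate each path $\xi^i$ by a constant vector $\eta_i$. The kinetic terms do not change, and $N^{-2}\sum_{i,j}|\eta_i-\eta_j|^2\le2\|\eta\|_N^2$. Taylor's formula gives
$$\mathcal V_N(x+\eta)\le\mathcal V_N(x)-\langle p,\eta\rangle_N+C\|\eta\|_N^2,$$
where
$$-p_i=\nabla\Phi(\xi^i_K)+h\sum_{k<K}\Big(\nabla V(\xi^i_k)+\frac1N\sum_j\nabla w(\xi^i_k-\xi^j_k)\Big).$$
These vectors are bounded by a constant, and the claim follows. ∎

In particular, $v_N$ is continuous on $X^N$. Next we need a covering estimate for configurations up to relabeling.

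**Proposition III.2.** *Let $B\subset\mathbb R^d$ be a cube and $0<\varepsilon\le1$. Then $B^N$ can be partitioned into at most $\exp(C_B\,\mathcal E(N,\varepsilon))$ classes such that $\min_\sigma\|\zeta_\sigma-\zeta'\|_N^2\le\varepsilon$ whenever $\zeta$ and $\zeta'$ lie in the same class.*

*Proof.* Suppose first that $N\le n$. Divide $B$ into $m\le C_Bn$ cells of diameter at most $\sqrt\varepsilon$, and classify configurations by their occupation numbers. There are at most $\binom{N+m}{N}\le\big(e(1+m/N)\big)^N$ classes, as required.

Suppose now that $N>n$. By (F1), we can relabel $\zeta$ so that $\zeta_i=\pi(s_i)$ with $s_1\le\dots\le s_N$. Let $g_\zeta$ be the step function equal to $s_i$ on $(\frac{i-1}N,\frac iN]$. By Jensen's inequality,
$$\min_\sigma\|\zeta_\sigma-\zeta'\|_N^2\le C_B\int_0^1|g_\zeta-g_{\zeta'}|^{2/d}\le C_B\|g_\zeta-g_{\zeta'}\|_{L^2}^{2/d}.$$
Applying (F2), with $\delta$ a small multiple of $1/n$, gives at most $\exp(C_Bn)$ classes. ∎

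*Proof of Theorem III.1(i).* Call $(x,p)$ a *supporting pair* if it satisfies Proposition III.1. A relabeling of a supporting pair is a supporting pair. Following Minty's change of variables [15], we attach to $(x,p)$ the vector $\zeta=p+2c_0x$. It lies in $B^N$ for a fixed cube $B$.

Let $(y,p')$ be another supporting pair, with vector $\zeta'$. From $q_{y,p'}(x)\le v_N(x)$ and the inequality $4\langle a,b\rangle_N\le\|a+b\|_N^2$, we get
$$v_N(y)-q_{x,p}(y)\le\langle p'-p+c_0(y-x),\,y-x\rangle_N\le\frac1{4c_0}\|\zeta'-\zeta\|_N^2. \tag{6}$$
In each class of Proposition III.2 that contains the vector of a supporting pair, choose one such pair $(x,p)$, and form the permanent $y\mapsto\max_\sigma q_{x_\sigma,p_\sigma}(y)$. These permanents lie below $v_N$. By (6), their supremum is at least $v_N-\varepsilon$ on $X^N$. ∎

**Remark III.1.** Symmetrization is compatible with the greedy steps of the algorithm of [4]. If $P$ is given by (1) on $(\mathbb R^d)^N$, then
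$$\sup_u\Big\{P(x+hu)-\frac h2\|u\|_N^2\Big\}$$
is the permanent with entries $\tilde g_i(y)=\sup_{u\in\mathbb R^d}\{g_i(y+hu)-\frac h{2N}|u|^2\}$. These are explicit when the $g_i$ are concave quadratics. A greedy control therefore costs one assignment problem per basis function.

## IV. A LOWER BOUND FOR M-CONCAVE BASIS FUNCTIONS

We construct many configurations such that no M-concave minorant of $v_N$ is $\varepsilon$-accurate at two of them.

### A. Near-maximizers of an M-concave function

The function $-|\int F\,d\mu_u|^2$ penalizes only $d$ moments of a configuration $u$. The next result shows that an M-concave minorant of this function must in effect penalize the displacement of almost every particle.

**Proposition IV.1.** *Let $S$ be a finite set and $F:S\to\mathbb R^d$. Let $P:S^N\to\mathbb R_{\max}$ be M-concave, with*
$$P(u)\le-\Big|\int F\,d\mu_u\Big|^2\qquad\text{for all }u\in S^N. \tag{7}$$
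*Suppose that $P(x)\ge-\eta$ and $P(y)\ge-\eta$, where $\eta>0$. Then, for every integer $m\ge1$, there is a permutation $\sigma$ such that*
$$|F(x_i)-F(y_{\sigma(i)})|_\infty\le m^{3/2}\sqrt\eta$$
*for all but at most $(8d+2)N/m$ indices $i$.*

*Proof.* Set
$$Q(\phi):=P^*(\phi)+P^*(-\phi)-2P^*(0).$$
By Proposition II.2, $Q$ is submodular. It is even, invariant under addition of constants, and zero at $0$. Put $\delta:=\sqrt{m\eta}$ and
$$\lambda(A):=\delta^{-2}Q(\delta^21_A),\qquad A\subset S.$$
Then $\lambda$ satisfies the hypotheses of Proposition II.3. We have $-\eta\le P^*(0)\le0$. Testing $P^*(\delta^21_A)$ with $x$ and $P^*(-\delta^21_A)$ with $y$ gives
$$\mu_x(A)-\mu_y(A)\le\lambda(A)+\frac2m. \tag{8}$$

We first bound $\lambda$ on the level sets of the coordinates $F_1,\dots,F_d$ of $F$. By (7), $P^*(\pm\delta F_j)\le\delta^2/4$. The integer-valued function $\chi_j:=\lfloor F_j/\delta\rfloor$ satisfies $\delta F_j-\delta^2\le\delta^2\chi_j\le\delta F_j$. Since $P^*$ is order preserving and commutes with addition of constants,
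$$Q(\delta^2\chi_j)\le\tfrac32\delta^2+2\eta\le4\delta^2.$$
For an integer-valued function $\chi\ge0$, submodularity applied to $\delta^2\chi$ and the constant $\delta^2$ reads
$$Q(\delta^21_{\{\chi>0\}})+Q\big(\delta^2(\chi-1)_+\big)\le Q(\delta^2\chi).$$
Iterating this inequality, starting from $\chi=\chi_j-\min\chi_j$, we obtain
$$\sum_{k\in\mathbb Z}\lambda(\{\chi_j>k\})\le4.$$
For each $j$, choose a residue class of $k$ modulo $m$ that contributes at most $4/m$ to this sum.

Let $\mathcal A$ be the algebra generated by the selected level sets, for $j=1,\dots,d$. On each atom of $\mathcal A$, every $F_j$ varies by at most $m\delta=m^{3/2}\sqrt\eta$. Proposition II.3 gives $\lambda(A)\le8d/m$ for *every* $A\in\mathcal A$.

Let $A$ be the union of the atoms that contain more particles of $x$ than of $y$. Match as many particles of $x$ and $y$ as possible inside each atom, and complete the matching arbitrarily. The number of particles of $x$ matched outside their atom is $N(\mu_x(A)-\mu_y(A))$. By (8), it is at most $(8d+2)N/m$. ∎

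### B. A two-sided estimate for the value function

For the rest of this section, both assumptions are in force. The function $\mathcal V_N$ need not be differentiable, and optimal trajectories need not be unique. We avoid this difficulty by selecting the initial positions through an auxiliary problem with an additional initial step. This adapts the classical principle that optimal trajectories are nondegenerate after their initial time; see [16], and [17] for mean-field problems.

**Proposition IV.2.** *For every $K$, there exist a probability measure $\mu^*$ with compact support $\Omega\subset X$, a continuous function $\psi:\Omega\to\mathbb R$, a map $F:\Omega\to\mathbb R^d$, and a map $\Xi$ from $\Omega$ to a Hilbert space, with the following properties.*

*(a) Every ball of radius $s$ has $\mu^*$-measure at most $Cs^d$.*

*(b) We have $\int\Xi\,d\mu^*=0$, and for $y,y'\in\Omega$,*
$$|F(y)-F(y')|\ge c|y-y'|,\qquad\|\Xi(y)-\Xi(y')\|\le C|y-y'|.$$

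*(c) For every $N$ and every $x\in\Omega^N$,*
$$\Big|\int F\,d\mu_x\Big|^2\le\mathcal V_N(x)-\int\psi\,d\mu_x\le\Big\|\int\Xi\,d\mu_x\Big\|^2. \tag{9}$$

*Proof.* Write $B_s$ for the closed ball of radius $s$ centered at $0$. After translating $X$, $V$ and $\Phi$, we can choose $r_0,c_1>0$ such that $B_{3r_0}\subset X$ and $-D^2w\succeq c_1I$ on $B_{3r_0}$.

*Step 1: the auxiliary problem.* Let $\nu$ be the uniform probability measure on $B_{r_0}$, and let $\Lambda>0$. Among probability measures $\Pi$ on pairs $(z,\gamma)$ with first marginal $\nu$, minimize
$$\int\Big(\frac\Lambda2|\gamma_0-z|^2+L(\gamma)\Big)d\Pi+\frac12\iint G(\gamma,\gamma')\,d\Pi\,d\Pi .$$
The first integrand is continuous and bounded below, with compact sublevel sets for $z\in B_{r_0}$. The kernel $G$ is bounded and continuous. Thus a minimizer $\Pi^*$ exists, by Prokhorov's theorem.

Let $\Sigma$ be the support of $\Pi^*$, and let $\mu_k^*$ be the law of $\gamma_k$ under $\Pi^*$. Define $L^*$ like $L$, with $V$ replaced at time $k$ by $V_k:=V+w*\mu_k^*$, and set
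$$L_z(\gamma):=\frac\Lambda2|\gamma_0-z|^2+L^*(\gamma),\qquad D_z(\gamma):=L_z(\gamma)-\min L_z .$$
Differentiating along $(1-t)\Pi^*+t\Pi$ shows that $\Pi^*$ minimizes $\int L_z(\gamma)\,d\Pi$. Comparison with a measurable selection of minimizers of $L_z$ gives $D_z(\gamma)=0$ for $\Pi^*$-almost every $(z,\gamma)$. By continuity, this holds on all of $\Sigma$.

For $(z,\gamma)\in\Sigma$, comparison with the constant path at $z$ gives
$$\Lambda|\gamma_0-z|^2+h\sum_k|\dot\gamma_k|^2\le C_0,$$
where $C_0>0$ does not depend on $\Lambda$. We now fix $\Lambda:=C_0/r_0^2$. Then
$$|\gamma_k|\le2r_0+\sqrt{C_0kh}\qquad\text{on }\Sigma. \tag{10}$$
In particular, $\Sigma$ is compact. Let $\mu^*:=\mu_0^*$. Its support $\Omega\subset B_{2r_0}$ is the set of initial points of the paths in $\Sigma$.

*Step 2: stability of the selected paths.* Use $(\gamma_0,\dot\gamma_0,\dots,\dot\gamma_{K-1})$ as coordinates on paths, with squared norm $|\gamma_0|^2+h\sum_k|\dot\gamma_k|^2$. This norm controls $\max_k|\gamma_k|$ uniformly in $K$. Hence the gradient of $L_z$ for this norm is $C$-Lipschitz. Put
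$$p_k:=\nabla\Phi(\gamma_K)+h\sum_{l=k}^{K-1}\nabla V_l(\gamma_l),\qquad 0\le k\le K.$$
The components of the gradient are $\bar e=\Lambda(\gamma_0-z)+p_0$ and $e_k=\dot\gamma_k+p_{k+1}$. One step of gradient descent cannot decrease $L_z$ by more than $D_z(\gamma)$, so
$$|\bar e|^2+h\sum_k|e_k|^2\le C\,D_z(\gamma). \tag{11}$$
By these definitions, every pair $(z,\gamma)$ satisfies the forward system
$$p_0=\Lambda(z-\gamma_0)+\bar e,\qquad p_{k+1}=p_k-h\nabla V_k(\gamma_k),\qquad\gamma_{k+1}=\gamma_k+h(e_k-p_{k+1}). \tag{12}$$
On $\Sigma$, the terms $\bar e$ and $e_k$ vanish.

Take $(z,\gamma)$ and $(z',\gamma')$ in $\Sigma$, with initial points $y$ and $y'$. Expanding the squares gives
$$D_z(\gamma')+D_{z'}(\gamma)=\Lambda\,(y-y')\cdot(z-z').$$
The gradient of $L_z$ at $\gamma'$ has first component $\Lambda(z'-z)$. Thus (11) yields $|z-z'|\le C|y-y'|$. Since $z$ has law $\nu$, this proves (a).

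Next apply the discrete Gronwall inequality to (12), for these two elements of $\Sigma$. It shows that each $y\in\Omega$ is the initial point of exactly one element $(z(y),\gamma^y)$ of $\Sigma$, and that
$$\max_k|\gamma_k^y-\gamma_k^{y'}|+\max_k|\dot\gamma_k^y-\dot\gamma_k^{y'}|\le C|y-y'|. \tag{13}$$

Finally, let $\gamma$ be any path starting at $y\in\Omega$. Compare (12) for $(z(y),\gamma)$ and for $(z(y),\gamma^y)$. Gronwall's inequality gives $\max_k|\gamma_k-\gamma^y_k|\le C(|\bar e|+h\sum_k|e_k|)$. By (11),
$$\max_k|\gamma_k-\gamma_k^y|^2\le C\,D_{z(y)}(\gamma)=C\big(L^*(\gamma)-L^*(\gamma^y)\big). \tag{14}$$

*Step 3: the upper estimate.* For a finite signed measure $\theta$, write
$$\hat\theta(\omega):=\int e^{\mathrm i\omega\cdot y}\theta(dy),\qquad\|\theta\|_w^2:=\iint w(y-y')\,\theta(dy)\,\theta(dy')=\int|\hat\theta|^2d\rho .$$
Define the continuous function
$$\psi(y):=L^*(\gamma^y)-\frac h2\sum_{k<K}\|\mu_k^*\|_w^2 .$$
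Let $\xi$ start at $x\in\Omega^N$, and let $\xi_k$ be its configuration at time $k$. Completing the square gives the identity
$$\mathcal J_N(\xi)-\int\psi\,d\mu_x=\frac1N\sum_i\big(L^*(\xi^i)-L^*(\gamma^{x_i})\big)+\frac h2\sum_{k<K}\|\mu_{\xi_k}-\mu_k^*\|_w^2 . \tag{15}$$
Consider the Hilbert space of functions of $(k,\omega)$ with squared norm $\frac h2\sum_{k<K}\int|\cdot|^2d\rho$. Put
$$\Xi(y)(k,\omega):=e^{\mathrm i\omega\cdot\gamma_k^y}-\hat\mu_k^*(\omega).$$
This map has zero $\mu^*$-mean, because $\mu_k^*$ is the image of $\mu^*$ under $y\mapsto\gamma_k^y$. It is $C$-Lipschitz, by (13) and the finiteness of $\int|\omega|^2d\rho$. Choosing $\xi^i=\gamma^{x_i}$ in (15) proves the upper estimate in (9).

*Step 4: the lower estimate.* Let $f:=-\nabla w$. By the Bochner representation and the Cauchy–Schwarz inequality, $|\int f\,d\theta|\le C\|\theta\|_w$. For $\tau\in(0,T]$, put $K_0:=\lceil\tau/h\rceil\le K$ and
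$$\tilde F(y):=\frac1{K_0}\sum_{k<K_0}\Big(f(\gamma_k^y)-\int f\,d\mu_k^*\Big).$$
For $k<K_0$ we have $kh<\tau$. If $C_0\tau\le r_0^2$, then (10) gives $\gamma_k^y\in B_{3r_0}$ for these $k$. Consequently,
$$f(\gamma_k^y)-f(\gamma_k^{y'})=A_k(\gamma_k^y-\gamma_k^{y'})\qquad\text{with }c_1I\preceq A_k\preceq CI.$$
By (13), the vector $\gamma_k^y-\gamma_k^{y'}$ differs from $y-y'$ by at most $C\tau|y-y'|$. Hence
$$\big(\tilde F(y)-\tilde F(y')\big)\cdot(y-y')\ge(c_1-C\tau)|y-y'|^2 .$$
We fix $\tau$ small enough, independently of $K$, so that $|\tilde F(y)-\tilde F(y')|\ge\frac{c_1}2|y-y'|$.

For any $\xi$ starting at $x\in\Omega^N$,
$$\Big|\int\tilde F\,d\mu_x\Big|\le\frac CN\sum_i\max_k|\xi_k^i-\gamma_k^{x_i}|+\frac C{K_0}\sum_{k<K_0}\|\mu_{\xi_k}-\mu_k^*\|_w .$$
Square this inequality, and use Jensen's inequality, (14), (15) and $1/K_0\le h/\tau$. We obtain
$$\Big|\int\tilde F\,d\mu_x\Big|^2\le C_1\Big(\mathcal J_N(\xi)-\int\psi\,d\mu_x\Big).$$
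It remains to minimize over $\xi$ and to set $F:=\tilde F/\sqrt{C_1}$. ∎

### C. Proof of the lower bound

*Proof of Theorem III.1(ii).* For $x\in\Omega^N$, write
$$\Delta(x):=\mathcal V_N(x)-\int\psi\,d\mu_x\ \ge0 .$$
We draw a random configuration for which $\Delta$ is small, but in which a fixed fraction of the particles are gathered in clusters with independent positions.

*Step 1: a random configuration.* Take $\pi$ as in (F1), for a cube containing $X$. Let $g$ be the nondecreasing quantile function of the image of $\mu^*$ under the Borel map $y\mapsto\min\pi^{-1}(y)$. Then $Y:=\pi\circ g$ sends the Lebesgue measure on $(0,1)$ to $\mu^*$. Since $g$ is monotone, any disjoint intervals $I_j\subset(0,1)$ satisfy
$$\sum_j\big(\operatorname{diam}Y(I_j)\big)^d\le C. \tag{16}$$

Let $R$ be an integer with $1\le R\le N/2$, to be chosen later. Put $b:=\lfloor N/(2R)\rfloor$, so that $N/4\le bR\le N/2$. Divide $(0,1)$ into $N$ intervals $I_1,\dots,I_N$ of equal length. Group the first $2bR$ of them into $2R$ blocks of $b$ consecutive intervals. By (16), we can select $R$ blocks whose images under $Y$ have diameter at most $CR^{-1/d}$.

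For the $j$-th selected block, draw $s_j$ uniformly in the block, and place $b$ particles at $Z_j:=Y(s_j)$. For each $I_i$ outside the selected blocks, draw $t_i$ uniformly in $I_i$, and place one particle at $Y(t_i)$. All draws are independent. The resulting configuration $x$ belongs to $\Omega^N$ almost surely, and $\mathbb E\mu_x=\mu^*$.

Thus $\int\Xi\,d\mu_x$ is a sum of independent terms whose total mean is zero. By Proposition IV.2(b) and (c),
$$\mathbb E\Delta(x)\le C\Big(R\,\frac{b^2}{N^2}\,R^{-2/d}+\frac1{N^2}\sum_i\big(\operatorname{diam}Y(I_i)\big)^2\Big)\le C_2\big(R^{-1-2/d}+N^{-1-1/d}\big).$$
For the last inequality, we used that the diameters are bounded and that their sum is at most $CN^{1-1/d}$, by (16) and Hölder's inequality.

Call $x\in\Omega^N$ *good* if $\Delta(x)<4C_2\varepsilon$. Recall that $N^{-1-1/d}\le\varepsilon$. By Markov's inequality, the random configuration is good with probability at least $1/2$, provided that
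$$R^{-1-2/d}\le\varepsilon. \tag{17}$$

*Step 2: configurations served by one basis function.* Let $P\le v_N$ be M-concave. Suppose that $P\ge v_N-\varepsilon$ at two good configurations $x$ and $y$. Let $S\subset\Omega$ be the finite set of positions occupied in $x$ or $y$. By (9), the M-concave function
$$u\mapsto P(u)+\int\psi\,d\mu_u$$
satisfies (7) on $S^N$. Its values at $x$ and $y$ are at least $-\eta$, where $\eta:=(4C_2+1)\varepsilon$.

Apply Proposition IV.1 with $m=16(8d+2)$, and then the lower bound on $F$ in Proposition IV.2(b). We obtain a permutation $\sigma$ such that
$$|x_i-y_{\sigma(i)}|\le\ell:=C_3\sqrt\varepsilon\quad\text{for all but at most }N/16\text{ indices }i. \tag{18}$$
We call two configurations *close* if such a permutation exists. It follows that $r_{\rm M}$ is at least the size of any family of good configurations no two of which are close.

*Step 3: closeness is unlikely.* Fix $y\in\Omega^N$. Let $U$ be the set of points that lie within distance $\ell$ of at least $b/2$ particles of $y$. By Proposition IV.2(a),
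$$\mu^*(U)\le\frac{2N}b\,C\ell^d\le\frac{CR}n .$$
The selected blocks are disjoint and have length $b/N$. Therefore
$$\sum_{j=1}^R\mathbb P(Z_j\in U)\le\frac Nb\,\mu^*(U)\le\frac{CR^2}n .$$
A cluster located outside $U$ contributes more than $b/2$ exceptional indices to (18). Since $bR/4\ge N/16$, the random configuration can be close to $y$ only if at least $k:=\lceil R/2\rceil$ of the points $Z_j$ lie in $U$. By independence and $k!\ge(k/e)^k$,
$$\mathbb P(x\text{ is close to }y)\le\frac1{k!}\Big(\sum_j\mathbb P(Z_j\in U)\Big)^k\le\Big(\frac{C_4R}n\Big)^k, \tag{19}$$
where $C_4\ge1$. The constants $C_2,C_3,C_4$ do not depend on $R$.

*Step 4: counting.* Choose
$$R:=\Big\lfloor\min\Big(\frac N2,\ \frac n{9C_4^2}\Big)\Big\rfloor .$$
When $\varepsilon_0$ is small, both $n$ and $N\ge\varepsilon^{-d/(d+1)}$ are large. Then $R\ge8$ and $R\ge c\min(N,n)$. Moreover,
$$R^{-1-2/d}\le C\max\big(N^{-1/d},\,n^{-1}\big)\,\varepsilon\le\varepsilon,$$
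so (17) holds.

Since $n/R\ge9C_4^2$, we have
$$\frac n{C_4R}\ge3\sqrt{\frac nR}\ge\sqrt{2+\frac nN}.$$
The probability in (19) is thus at most $\beta:=(2+n/N)^{-R/4}$.

Now select good configurations one at a time. As long as fewer than $1/(2\beta)$ have been selected, the random configuration is, with positive probability, good and close to none of them. We obtain a finite family of at least $1/(2\beta)$ good configurations, no two of which are close. By Step 2,
$$\log r_{\rm M}\ge\frac R4\log\Big(2+\frac nN\Big)-\log2\ge\frac R8\log\Big(2+\frac nN\Big)\ge c\,\mathcal E(N,\varepsilon).$$

Finally, being good is an open condition in $\Omega^N$, and not being close is an open condition on pairs. By Proposition IV.2(a), $\Omega$ has no isolated point. We can therefore perturb the family within $\Omega^N$ so that each member has pairwise distinct positions. This proves the last assertion of the theorem. ∎

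## V. COULOMB-TYPE INTERACTIONS

### A. Softened Coulomb repulsion

Consider a quadratic trap, a quadratic terminal cost, and, for $\kappa,\alpha>0$, the potential
$$w(y)=\frac\kappa{\sqrt{|y|^2+\alpha^2}}=\frac\kappa{\Gamma(1/2)}\int_0^\infty e^{-s(|y|^2+\alpha^2)}\,\frac{ds}{\sqrt s}.$$
This potential is a positive mixture of Gaussians, so it is positive definite. Its Hessian at the origin is $-\kappa\alpha^{-3}I$. Both assumptions therefore hold.

For $d=2$, after normalizing the mass, this is the planar swarm of [4] with the coupling constant written as $\kappa/N$. By (5), each of the three ranks is
$$\exp\big(\Theta(1/\varepsilon)\big)\qquad\text{for }\varepsilon\le\varepsilon_0\text{ and }N\ge1/\varepsilon,$$
uniformly in the time step. Consequently, the best error per particle that $r$ basis functions can guarantee for every $N$ is of order $1/\log r$ as $r\to\infty$.

**Remark V.1.** These estimates concern uniform approximation on $X^N$, with the total coupling $\kappa$ and the horizon fixed. They put no restriction on the accuracy attainable along a single trajectory, which is the objective in [4]. Theorem III.1 also does not determine the order of the rank for $\varepsilon<N^{-1-1/d}$.

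### B. An exact representation by one permanent

Repulsion alone does not force a large rank. The unsoftened Coulomb potential on the line falls outside our assumptions, and its energy is classically known to be linear in the ordered positions [18]. This has the following consequence.

**Proposition V.1.** *Let $d=1$ and $w(y)=-\kappa|y|$, with $\kappa>0$. Let $V$ and $\Phi$ be continuous and bounded from below. Then $v_N$ is a single tropical permanent, for all $N$ and $K$.*

*Proof.* Put $\theta_i:=\kappa(2i-N-1)/N$. Then
$$-\frac1{2N^2}\sum_{i,j}w(x_i-x_j)=\max_\sigma\frac1N\sum_i\theta_i\,x_{\sigma(i)},$$
and the maximum is attained by the increasing order. Define
$$g_i(y):=\frac1N\max_{\gamma_0=y}\Big\{h\theta_i\sum_{k<K}\gamma_k-L(\gamma)\Big\}.$$
Using the same permutation at all times gives $v_N(x)\ge\max_\sigma\sum_ig_i(x_{\sigma(i)})$.

Conversely, suppose that $x_1\le\dots\le x_N$. Given paths starting at $x$, sort their positions at each time. The potential and terminal terms do not change. The kinetic term does not increase, by the rearrangement inequality. For the sorted paths, the identity attains the above maximum at every time. Hence $v_N(x)\le\sum_ig_i(x_i)$, and symmetry concludes the proof. ∎
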